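\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.8,vscale=0.85]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\tO}{\widetilde O}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\eps}{\varepsilon}

\title{The Query Complexity of Sampling a Stochastic Differential Equation\\ at an Arbitrary Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
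This paper determines how many evaluations of the drift are needed to sample from a stochastic differential equation at a prescribed time, however large, with no convexity, dissipativity or mixing assumption. Consider $dX_t=\mu(X_t)dt+dW_t$ on a torus of fixed dimension $d$ and volume $V$. Let $\mu$ lie in the unit ball of $C^\beta$, $\beta\ge0$, and put $\gamma=d/(2\beta+d)$. The mixing time can be exponential in the side of the torus. We prove, up to logarithmic factors, that (a) a preparatory phase with $V^{1+2\gamma}\eps^{-2\gamma}$ evaluations yields a model that produces i.i.d.\ samples of $X_T$ with total variation error $\eps$, for any starting point and any $T$; (b) for the invariant law, $V^{1+\gamma}\eps^{-2\gamma}$ evaluations suffice; and (c) both powers of $V$ are optimal among all randomized adaptive algorithms, for every $d$ and $\beta$, even for one sample at constant accuracy. Thus the number of evaluations need not grow with the horizon, and the worst finite time is polynomially harder than equilibrium. For bounded measurable drifts the two complexities are $V^3$ and $V^2$.
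\end{abstract}

\section{Introduction}

A stochastic differential equation (SDE) can be sampled at time $T$ by following a trajectory, at a cost proportional to $T$. In molecular dynamics and non-convex learning this is often out of reach, because the transitions of interest occur on time scales exponential in the height of a barrier. For the same reason one cannot replace $X_T$ by a sample from equilibrium.

Raj, \c{S}im\c{s}ekli and Rudi \cite{RSR} proposed a different route. In a preparatory phase they fit a positive semi-definite model to the solution of the Fokker--Planck equation, and then they sample from the model. Their message is that smoothness can take the place of convexity and can weaken the curse of dimensionality. Their analysis assumes regularity of the unknown solution on a fixed space-time box, so it does not cover the long horizons at which convexity matters. They close by asking for estimation guarantees under conditions on the drift.

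We study the underlying question: \emph{given only point evaluations of a drift of smoothness $\beta$, what does it cost to sample $X_T$ when $T$ is arbitrary?} There are three difficulties. (i) Errors made in the preparatory phase act for an unlimited time, with no useful contraction to damp them. (ii) The drift need not be a gradient, so there is no formula for the invariant law and the solution can oscillate for a long time. (iii) A lower bound must hide information in many small bumps of the drift and control their nonlinear effect over the whole horizon.

\paragraph{Contributions:} We answer the question for time-homogeneous equations with Brownian noise on a torus of volume $V$. Let $\gamma=d/(2\beta+d)$.
\begin{itemize}
\item We give a two-phase sampler that uses $\tO(V^{1+2\gamma}\eps^{-2\gamma})$ drift evaluations and is accurate at every time. Its arithmetic cost is polynomial in $V$ and $1/\eps$, and logarithmic in $T$. At equilibrium it needs only $\tO(V^{1+\gamma}\eps^{-2\gamma})$ evaluations (\textbf{Theorem \ref{thm:upper}}).
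\item We prove that no algorithm improves either power of $V$ (\textbf{Theorem \ref{thm:lower}}). This determines both query complexities up to logarithms, for every dimension and smoothness (\textbf{Corollary \ref{cor}}).
\end{itemize}
These results show what smoothness can do without convexity. As $\beta\to\infty$ it removes the polynomial dependence on $1/\eps$ from the number of evaluations, together with all but one factor of the volume. The last factor cannot be removed. The proofs are in the appendix.

\section{Related Work}

\paragraph{Simulation along trajectories:} Exact simulation began with \cite{BR} and was extended to multivariate diffusions in \cite{BZ}. Blanchet, Jin and Liu \cite{BJL} obtain expected cost linear in the horizon and prove that this is optimal for time-dependent coefficients on $\R^d$. Our upper bound shows that the linear growth eventually stops for autonomous equations on a bounded space. For short steps we use the randomized parametrix, as in \cite{BKH,BJL}.

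\paragraph{Long-time error bounds:} The estimate of \cite{BRS} used in \cite{RSR} deteriorates with the horizon. The usual time-uniform bounds \cite{Mit,RS,SS} involve a mixing or contraction rate, which can be exponentially small here. For finite chains, O'Cinneide \cite{OC} showed that the stationary law is stable under relative perturbations whatever the mixing time; see also \cite{TVW}. Proposition \ref{prop:cell}(b) is a version of his principle for general state spaces.

\paragraph{Metastable systems:} Markov state models \cite{SNS} replace a diffusion by a finite chain estimated from short trajectories, and our sampler is of this type. Computing invariant laws of noisy maps is studied in \cite{BGR}. Rates for Gibbs sampling from values of a smooth potential are given in \cite{HB}, and \cite{HIS} obtains cost polynomial in the inverse temperature for a class of multimodal Gibbs laws. We know of no earlier matching bounds for general drifts and unrestricted horizons.

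\paragraph{Techniques:} The exponent $\gamma$ comes from Bakhvalov's theory of randomized integration \cite{Bak}, from which we take control variates and random bumps. We also use Nummelin splitting \cite{Num}, Lindeberg's replacement method and the Efron--Stein inequality \cite{ES}. Lemma \ref{lem:ritt} adapts the polygon argument of Dmitriev and Dynkin \cite{DD}. The lower bound builds on the idea that a cycle of exponential waiting times is an accurate clock \cite{AS,BS}.

\section{Notations and Background}

\paragraph{Notation:} Let $\T_R=\R^d/R\Z^d$ with $R\ge2$, and let $V=R^d$. Unless stated otherwise, $c,C>0$ depend only on $d$ and $\beta$ and may change between occurrences. The symbol $\tO$ hides a factor $C\log^C(R/\eps)$. Kernels act on bounded functions, and $\|\cdot\|$ is the supremum norm or the corresponding operator norm. We write $\TV(p,q)=\sup_A|p(A)-q(A)|$. The density of $\mathcal N(0,tI)$ is $g_t$, and $H_t$ is convolution with $g_t$.

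\subsection{Fokker--Planck Equation and Query Model}

For bounded Borel $\mu:\T_R\to\R^d$, the equation
\begin{equation}\label{eq:sde}
dX_t=\mu(X_t)\,dt+dW_t
\end{equation}
has a unique weak solution. The density of its transition kernel $P_t$ solves $\partial_tp=-\operatorname{div}(\mu p)+\frac12\Delta p$. As $t\to\infty$, $P_t(x,\cdot)$ converges in total variation to the unique invariant law $\pi$. We set $P_\infty(x,\cdot)=\pi$.

An algorithm knows $d,\beta,R,x,T$ and may evaluate $\mu$ at adaptively and randomly chosen points. We count the worst-case number of evaluations. When we also count operations, real arithmetic, elementary functions and uniform or Gaussian draws have unit cost.

\subsection{Parametrix Representation}\label{sec:par}

Let $b$ be a bounded Borel drift on $\R^d$. Fix $h>0$, $x,y\in\R^d$ and $k\ge1$. Draw $0=t_0<\dots<t_{k+1}=h$ so that the gaps divided by $h$ have law Dirichlet$(1,\frac12,\dots,\frac12)$. Let $B$ be an independent Brownian bridge from $x$ to $y$ on $[0,h]$. Put
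\[
\xi_j=\frac{B_{t_{j+1}}-B_{t_j}}{\sqrt{t_{j+1}-t_j}},\qquad
c_k=\frac{\Gamma(1/2)^k}{\Gamma(1+k/2)},\qquad
Z_k=c_k\prod_{j=1}^k\big(\sqrt h\,b(B_{t_j})\cdot\xi_j\big).
\]
Iterating Duhamel's formula $P_h=H_h+\int_0^hP_t\,(b\cdot\nabla H_{h-t})\,dt$ gives the classical expansion of the transition density,
\begin{equation}\label{eq:par}
p_h(x,y)=g_h(y-x)\Big(1+\sum_{k\ge1}\E Z_k\Big).
\end{equation}
The remainder after $k$ iterations has norm at most $c_k(C\|b\|\sqrt h)^k$, and the series converges absolutely by \eqref{eq:mom} below.

\section{Complexity of Sampling at an Arbitrary Time}

Our only assumption is on the drift.

\begin{assumption}\label{as}
If $\beta=0$, then $\mu$ is Borel and $|\mu|\le1$. If $\beta>0$, let $k=\lceil\beta\rceil-1$. Then $\mu$ and its partial derivatives up to order $k$ are bounded by $1$, and those of order $k$ are $(\beta-k)$-H\"older with constant $1$.
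\end{assumption}

For $\beta=0$, rescaling turns \eqref{eq:sde} into an equation on the unit torus with drift bounded by $1$ and noise variance $1/R$. In that case $R$ is an inverse temperature.

\subsection{Approximating the Fokker--Planck Semigroup at All Times}\label{sec:alg}

We first bound the effect of an error confined to a small region. Let $P$ be a Markov kernel on a space partitioned into \emph{cells} $A_1,\dots,A_N$, $N\ge2$. Suppose that there are probability measures $\lambda_i$ on $A_i$ and $\kappa>0$ with
\begin{equation}\label{eq:doe}
P(x,\cdot)\ge\kappa\lambda_i\qquad(x\in A_i).
\end{equation}
A \emph{perturbation on cell $i$} is a signed kernel $E$ with $E1=0$ and $E(x,\cdot)=0$ for $x\notin A_i$. Its size $[E]$ is the infimum of $\sum_{k\ge0}(k+1)^2\delta_k$ over all $\delta_k\ge0$ such that $|E|(x,\cdot)\le\sum_k\delta_k\lambda_iP^k$ for every $x$.

\begin{proposition}\label{prop:cell}
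There are $c,C>0$, depending only on $\kappa$, such that the following hold for every perturbation $E$ on one cell and every $s\in\mathbb C$.
\begin{itemize}
\item[(a)] If $|s|[E]\le cN^{-1/2}$, then $\sup_{m\ge0}\|(P+sE)^m\|\le CN^3$.
\item[(b)] If $|s|[E]\le c$ and $0<r<1$, then $\|(1-r)(I-r(P+sE))^{-1}\|\le C$.
\end{itemize}
\end{proposition}

The radii in this proposition explain the exponents. Up to logarithms, a relative error $\delta$ in one cell moves the law by at most $\delta\sqrt N$ at a finite time, and by at most $\delta$ at equilibrium. Independent centered errors add in squares, so we need $\delta^2\approx N^{-2}$ and $\delta^2\approx N^{-1}$ respectively. With $n$ evaluations per cell we shall reach $\delta^2\approx n^{-1/\gamma}$. For this we need a finite chain whose entries have unbiased estimators.

\paragraph{The finite model.} Let $M$ be the least even integer above $C_0\log(R/\eps)$, with $C_0$ a large constant. Choose $a\in[M^2,2M^2]$ so that $L=aR$ is an integer. The process $aX_{t/a^2}$ lives on $\T_L$ and has unit noise and drift $b(y)=\mu(y/a)/a$, so $|b|\le M^{-2}$. We tile $\T_L$ by $N=L^d$ unit cubes. Kernels are defined on $\R^d$ and then reduced modulo $L$.

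For $0<h\le1/M$ define the truncated estimator
\[
Z(x,y)=\sum_{k=1}^MZ_k\,\one\Big\{\max_{1\le j\le k}|\xi_j|\le\sqrt M\Big\}.
\]
It uses at most $M^2$ evaluations and satisfies $|Z|\le\sum_kc_kM^{-2k}\le3M^{-2}$. Let $K_h$ be the Markov kernel with density proportional to $g_h(y-x)(1+2\E Z(x,y))$, and let $\widetilde P_h=\frac12(H_h+K_h)$. We sample $K_h$ by proposing from $H_h$ and accepting with probability $\frac12+Z$.

The kernel $\widetilde P_h$ is very close to the true one, and half of its steps are free Gaussian steps. We move to a grid in the middle of the first free step. Take $h=1/M$, and let $G$ be the Markov kernel from $\R^d$ to $M^{-1}\Z^d$ with $G(x,z)\propto g_{h/2}(z-x)$. On the finite set $S=\{0,\dots,M/2-1\}\times(M^{-1}\Z^d/L\Z^d)$ define
\[
\In(x,(k,z))=\alpha_k\,(K_h^kG)(x,z),\qquad
\Out((k,z),\cdot)=(H_{h/2}\widetilde P_h^{\,M-1-k})(z,\cdot),\qquad
\alpha_k=\frac{2^{-k-1}}{1-2^{-M/2}}.
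\]
The matrix to be estimated is $Q=\Out\,\In$. A cell of $S$ consists of the states whose $z$ lies in a given unit cube, and $\lambda_i$ gives each such state the mass $\alpha_kM^{-d}$.

For a pair $e=((k,z),(k',z'))$ with grid points $z\in[0,L)^d$ and $z'\in\R^d$, put
\[
t=1+(k'-k)/M\in[\tfrac12,\tfrac32],\qquad Q^0_e=\alpha_{k'}M^{-d}g_t(z'-z).
\]
Let $y_j$ be the position at time $(j+\frac12)h$ of a Brownian bridge from $z$ to $z'$ on $[0,t]$. With conditionally independent copies of $Z$, put
\[
\Omega_e(b)=\prod_{j=1}^{M-1-k}\big(1+Z(y_{j-1},y_j)\big)\prod_{j=M-k}^{M-1-k+k'}\big(1+2Z(y_{j-1},y_j)\big)=1+O(1/M).
\]
Call $e$ an \emph{edge} if $|z-z'|\le\sqrt M$. Given edge weights $\omega=(\omega_e)$, form the matrix $Q[\omega]$ as follows. Put mass $Q^0_e\omega_e$ on each edge. Then add to each row in cell $i$ the multiple of $\lambda_i$ that makes its sum $1$.

\paragraph{Sampling method.} The method has an integer parameter $n$.

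\noindent\textbf{Step 1 (preparation):} Interpolate $\mu$ by piecewise polynomials from $O(Vn)$ values, and project the result on the unit ball of $\R^d$. This gives $\mu_0$ with $\|\mu-\mu_0\|\le Cn^{-\beta/d}$. For $\beta=0$ take $\mu_0=0$. Let $b_0$ be its rescaling. Independently for each edge, let $\widehat\omega_e$ be the average of $n$ copies of $\Omega_e(b)-\Omega_e(b_0)$ plus the average of $\lceil n^{1/\gamma}\rceil$ further copies of $\Omega_e(b_0)$. The two terms of each difference use the same randomness. Set $\widehat Q=Q[\widehat\omega]$.

\noindent\textbf{Step 2 (one sample):} Write $a^2T=m+f$ with $m$ an integer and $0\le f<1$, and start at $ax$. If $m\ge1$, apply $\In$, then $\widehat Q^{m-1}$, then $\Out$. If $f>0$, apply $M$ steps of $\widetilde P_{f/M}$. For $T=\infty$, draw instead from the stationary law of $\widehat Q$ and apply $\Out$. Divide the result by $a$.

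Let $\widehat P_T(x,\cdot)$ be the law of the output of Step 2 given Step 1.

\begin{theorem}\label{thm:upper}
Let $\mu$ satisfy Assumption \ref{as}, let $\eps\in(0,\frac12)$ and let $\gamma=d/(2\beta+d)$. For a suitable $n$, Step 1 uses $\tO(V^{1+2\gamma}\eps^{-2\gamma})$ evaluations of $\mu$, each run of Step 2 uses $\tO(1)$ evaluations, and
\[
\E\,\TV\big(\widehat P_T(x,\cdot),P_T(x,\cdot)\big)\le\eps\qquad\text{for every }x\in\T_R\text{ and every }T\in[0,\infty].
\]
If only $T=\infty$ is required, $\tO(V^{1+\gamma}\eps^{-2\gamma})$ evaluations suffice. For finite $T$, the method takes $\tO(V^3(\eps^{-2}+\log(2+T)))$ operations once and $\tO(\log(2+T))$ operations per sample. For $T=\infty$, replace $\log(2+T)$ by $1$.
\end{theorem}

\begin{remark}
Suppose that an equation on $\R^d$, with drift bounded as in Assumption \ref{as}, stays in a known cube of side $R$ until time $T$ with probability $1-\eps$. Cutting off and periodizing the drift, Theorem \ref{thm:upper} applies with an additional error $\eps$.
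\end{remark}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $\beta\ge0$, and let $R$ be large enough.
\begin{itemize}
\item[(a)] There are $x\in\T_R$ and $T\le V^{12}$ with the following property. An algorithm whose output law is within $1/10$ of $P_T(x,\cdot)$ in total variation, for every $\mu$ satisfying Assumption \ref{as}, makes at least $V^{1+2\gamma}/\log^CR$ evaluations.
\item[(b)] With $\pi$ in place of $P_T(x,\cdot)$, at least $V^{1+\gamma}/\log^CR$ evaluations are needed.
\end{itemize}
\end{theorem}

The hard drifts keep the process in a closed tube that winds through the torus. The tube contains about $V$ wells, which form a clock that keeps its phase for about $V$ laps. One further barrier delays each lap by a fraction $V^{-1/2}$ of the period. Its height is a sum of hidden contributions from about $V$ cells. Changing the height by $V^{-1/2}$ moves the final phase by half a lap, whereas the invariant law notices only changes of order $1$.

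\begin{corollary}\label{cor}
At total variation accuracy $1/10$, and up to powers of $\log R$, sampling \eqref{eq:sde} at the worst time has query complexity $V^{1+\frac{2d}{2\beta+d}}$. Sampling its invariant law has query complexity $V^{1+\frac{d}{2\beta+d}}$.
\end{corollary}

\section{Conclusion}

We determined the number of drift evaluations needed to sample an autonomous diffusion on a torus, at an arbitrary time and at equilibrium. Approximating the Fokker--Planck semigroup first and sampling afterwards attains both optimal exponents. The dimension is fixed throughout, and the powers of the logarithms depend on it. We have not shown that the dependence on $\eps$ is optimal. The exact complexity at intermediate horizons, and the case of the stable noise also considered in \cite{RSR}, remain open.

\newpage
\appendix
\begin{center}\LARGE Appendix\end{center}

\section{Perturbation of a Markov Kernel on One Cell}

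In this section constants depend only on $\kappa$, and $R_z=(I-zP)^{-1}$ for $|z|<1$.

\subsection{Useful Results}

\begin{lemma}\label{lem:ritt}
Under \eqref{eq:doe}, $\|R_z\|\le CN/|1-z|$.
\end{lemma}

\begin{proof}
Let $\|u\|=1$, and define $\eta>0$ by $\|u-zPu\|=\eta|1-z|/4$. We must show that $\eta\ge c/N$, and we may assume that $\eta$ is below a small constant. After conjugation, $z=|z|e^{-i\omega}$ with $\omega\in[0,\pi]$. We have $1-|z|\le\eta|1-z|/4$ and $|1-z|\le1-|z|+\omega$. Hence $0<|1-z|\le2\omega$ and $\|Pu-e^{i\omega}u\|\le\eta\omega$. It follows that
\[
\|P^tu-e^{it\omega}u\|\le t\eta\omega\qquad(t=1,2).
\]
Put $\Phi(\phi)=\sup_x|u(x)+e^{i\phi}|^2$. This function is $2$-Lipschitz and has maximum $4$. Let $v_t(x)$ be the variance of $u$ under $P^t(x,\cdot)$. Decomposing $P^t|u+e^{i(\phi+t\omega)}|^2$ into squared mean and variance gives
\begin{equation}\label{eq:var}
v_t(x)\le\Phi(\phi+t\omega)-|u(x)+e^{i\phi}|^2+4t\eta\omega.
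\end{equation}
For $x\in A_j$ we have $P^t(x,\cdot)\ge\kappa^t\lambda_j$, so
\begin{equation}\label{eq:mean}
|\lambda_ju-P^tu(x)|^2\le\kappa^{-t}v_t(x).
\end{equation}

First choose $x,\phi$ with $|u(x)+e^{i\phi}|^2\ge4-\eta\omega$. Then $|u(x)|\ge\frac12$ and $v_1(x),v_2(x)\le9\eta\omega$. By \eqref{eq:mean},
\[
\omega/\pi-3\eta\omega\le|P^2u(x)-Pu(x)|\le C\sqrt{\eta\omega}.
\]
Therefore $\omega\le C\eta$.

By \eqref{eq:var}, $D(\phi)=\Phi(\phi+\omega)-\Phi(\phi)+4\eta\omega$ is nonnegative. Going around the circle in steps of $\omega$ from a maximum of $\Phi$ shows that $\Phi\ge4-C\eta$. The average of $D$ is $4\eta\omega$, so $D\le8\eta\omega$ on at least half of the circle.

Fix $\phi$ in that half. Then $\Phi(\phi\pm\omega)\le\Phi(\phi)+4\eta\omega$. Choose $x$, in a cell $A_j$ say, with $|u(x)+e^{i\phi}|^2\ge\Phi(\phi)-\eta\omega$. Then $|u(x)|\ge\frac34$. Replacing $\phi$ by $\phi\pm\omega$ at this $x$ gives
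\[
2\,|\operatorname{Im}(e^{-i\phi}u(x))|\sin\omega-\omega^2\le5\eta\omega.
\]
Also $v_1(x)\le9\eta\omega$ by \eqref{eq:var}, so $|\lambda_ju-u(x)|\le C\eta$ by \eqref{eq:mean}. Thus
\[
|\lambda_ju|\ge\tfrac12,\qquad|\operatorname{Im}(e^{-i\phi}\lambda_ju)|\le C\eta.
\]
For each $j$ these conditions hold on a set of angles of measure at most $C\eta$. The $N$ sets cover half of the circle, so $N\eta\ge c$.
\end{proof}

Let $E$ be a perturbation on the cell $A=A_i$, and put $\lambda=\lambda_i$. We use $\one_A$ both for the indicator and for multiplication by it. Let $\bar P=P-\kappa\one_A\otimes\lambda\ge0$ and $\bar R_z=(I-z\bar P)^{-1}$. Let $\tau\in\{1,2,\dots,\infty\}$ be the lifetime of the chain $\bar P$, so that $\PP_y(\tau=k+1)=\kappa\bar P^k\one_A(y)$. In particular $\|\bar R_z\one_A\|\le1/\kappa$. With $z^\infty=0$, put
\[
h_z(y)=\E_yz^\tau,\qquad\varphi(z)=\lambda h_z,\qquad a_z(y)=\E_y|1-z^\tau|,\qquad a(z)=\lambda a_z.
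\]
The formula for a rank-one update gives
\begin{equation}\label{eq:ren}
R_z=\bar R_z+\frac{h_z\otimes\lambda\bar R_z}{1-\varphi(z)},\qquad\frac1{1-\varphi(z)}=1+z\kappa\,\lambda R_z\one_A.
\end{equation}
For real $r\in(0,1)$ we have $a(r)=1-\varphi(r)$, and therefore
\begin{equation}\label{eq:green}
\|R_r\one_A\|\le C/a(r).
\end{equation}

\begin{lemma}\label{lem:ren}
Let $|z|<1$, $\zeta=|1-z|$ and $r=1-\zeta/2$. Then
\begin{itemize}
\item[(i)] $\|R_z\one_A\|\le CN\|R_r\one_A\|$ and $\|ER_z\|\le CN\|ER_r\|$;
\item[(ii)] $a(z)\le C\sqrt N\,|1-\varphi(z)|$;
\item[(iii)] $\|\,|E|a_z\|\le C[E]\,a(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $R_z=(I+(z-r)PR_z)R_r$, and the two factors commute. The first has norm at most $CN$ by Lemma \ref{lem:ritt}.

(ii) By \eqref{eq:ren}, \eqref{eq:green} and (i), $a(r)\le CN|1-\varphi(z)|$. On the event $B=\{\tau\zeta>\frac12\}$ we have $r^\tau\le e^{-1/4}$, so $\PP_\lambda(B)\le Ca(r)$. Since $|1-z^\tau|^2\le2\operatorname{Re}(1-z^\tau)$, the Cauchy--Schwarz inequality gives
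\[
\E_\lambda[|1-z^\tau|;B]\le\big(2\,\PP_\lambda(B)\,|1-\varphi(z)|\big)^{1/2}\le C\sqrt N\,|1-\varphi(z)|.
\]
Off $B$, the number $(1-z^\tau)/(1-z)=\sum_{k<\tau}z^k$ has real part at least $\tau/2$ and modulus at most $\tau$. Hence
\[
\E_\lambda[|1-z^\tau|;B^c]\le2\,\big|\E_\lambda[1-z^\tau;B^c]\big|\le2|1-\varphi(z)|+2\,\E_\lambda[|1-z^\tau|;B].
\]

(iii) By induction, $\lambda P^k\le\sum_{j=0}^k\lambda\bar P^j$. Moreover
\[
\lambda\bar P^ja_z=\E_\lambda[|1-z^{\tau-j}|;\tau>j]\le a(z)+j\zeta.
\]
Finally $a(z)\ge\kappa\zeta$, because $\PP_\lambda(\tau=1)=\kappa$. Thus $\lambda P^ka_z\le C(k+1)^2a(z)$.
\end{proof}

\subsection{Complex Perturbations (Proof of Proposition \ref{prop:cell})}

\begin{proof}
Since $E1=0$, Lemma \ref{lem:ren}(iii) gives $\|Eh_z\|=\|E(h_z-1)\|\le C[E]a(z)$. By \eqref{eq:ren} and $\|E\|\le[E]$,
\[
\|ER_z\one_A\|\le C[E]\Big(1+\frac{a(z)}{|1-\varphi(z)|}\Big).
\]
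This is at most $C\sqrt N[E]$ for all $|z|<1$, and at most $C[E]$ for $z=r\in(0,1)$. For such $r$ we have $\bar R_r1=a_r/(1-r)$, so \eqref{eq:ren} gives $\|ER_r\|\le C[E]a(r)/(1-r)$. With \eqref{eq:green} and Lemma \ref{lem:ren}(i),
\[
\|R_r\one_A\|\,\|ER_r\|\le\frac{C[E]}{1-r},\qquad\|R_z\one_A\|\,\|ER_z\|\le\frac{CN^2[E]}{|1-z|}.
\]
Whenever $|s|\,\|ER_z\one_A\|\le\frac12$, the Woodbury identity gives
\[
(I-z(P+sE))^{-1}=R_z+zs\,R_z\one_A\,(I-zs\,ER_z\one_A)^{-1}ER_z.
\]
This proves (b). Under the hypothesis of (a), it bounds the left side by $CN^{3/2}/|1-z|$ throughout the unit disc.

The passage from such a resolvent bound to a bound on powers is classical (see \cite{ER}). The $m$-th Taylor coefficient of $(I-z(P+sE))^{-2}$ is $(m+1)(P+sE)^m$. For $m\ge1$, Cauchy's formula on the circle of radius $\rho=\sqrt{m/(m+1)}$ bounds its norm by $CN^3\rho^{-m}/(1-\rho^2)\le CN^3(m+1)$.
\end{proof}

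\subsection{Second-Order Estimates}

\begin{lemma}\label{lem:second}
Suppose that the state space is finite, $P+E$ is Markov, $|E|\le\delta P$ and $[E]\le\delta$. Let $F(s)$ be a fixed row of $(P+sE)^m$ and put $\Lambda=N\log^2N$, or let it be a fixed row of $(1-r)(I-r(P+sE))^{-1}$ and put $\Lambda=1$. In both cases
\[
\|F(1)-F(0)-F'(0)\|_1+\big\|\sqrt{F(1)}-\sqrt{F(0)}\big\|_2^2\le C\Lambda\delta^2.
\]
\end{lemma}

\begin{proof}
For real $|s|\le1/\delta$, $F(s)$ is a probability vector. We claim that $\|F(s)\|_1\le C$ for complex $|s|\le2\varrho$, where $\varrho=c/(\delta\sqrt\Lambda)$. For the resolvent this is Proposition \ref{prop:cell}(b).

For the power, $\|F\|_1\le CN^3$ on the disc of radius $\varrho_0=c/(\delta\sqrt N)$, and $\|F\|_1=1$ on its real diameter. Seen from $s$ in either half-disc, the semicircle has harmonic measure
\[
\frac2\pi\Big|\arg\frac{\varrho_0+s}{\varrho_0-s}\Big|\le\frac{2|s|}{\varrho_0}.
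\]
The two-constants theorem gives $\|F(s)\|_1\le(CN^3)^{2|s|/\varrho_0}$, which proves the claim.

If $\varrho<1$, the lemma follows from $\|F'(0)\|_1\le C/\varrho$, since $F(0)$ and $F(1)$ are probability vectors. Suppose that $\varrho\ge1$. Expand each coordinate as $F_y(s)=\sum_kf_{k,y}s^k$ and put $m_y=\sum_k|f_{k,y}|\varrho^k$. Cauchy's estimates give $\sum_ym_y\le C$. For $|s|\le\varrho$,
\[
|F_y(s)-f_{0,y}-f_{1,y}s|\le m_y|s|^2/\varrho^2.
\]
This bounds the first term of the lemma.

For the second we argue as in Glaeser's inequality \cite{Gla}. Nonnegativity at $s=\pm\varrho\sqrt{f_{0,y}/m_y}$ gives $|f_{1,y}|\le2\sqrt{f_{0,y}m_y}/\varrho$. This also holds when $f_{0,y}=0$, since then $f_{1,y}=0$. With $t=\sqrt{m_y}/\varrho$ we obtain $|F_y(1)-f_{0,y}|\le2t\sqrt{f_{0,y}}+t^2$. Hence $|\sqrt{F_y(1)}-\sqrt{f_{0,y}}|\le3t$. Square and sum over $y$.
\end{proof}

\section{Analysis of the Sampling Method}

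We use the rescaled variables of Section \ref{sec:alg}. The symbol $\epsilon_M$ denotes any quantity of the form $Ce^{-cM}$, with constants independent of $M$.

\subsection{Useful Results}

\begin{lemma}\label{lem:step}
For $0<h\le1/M$, the densities of $P_h$ and $\widetilde P_h$ on $\R^d$ differ by at most $\epsilon_Mg_{2h}(y-x)$. The normalizing constant of $K_h(x,\cdot)$ is $1+O(\epsilon_M)$.
\end{lemma}

\begin{proof}
Put $\rho=|y-x|/\sqrt h$. Given the times, $\xi=(\xi_1,\dots,\xi_k)$ is Gaussian, with mean of norm at most $\rho$ and covariance at most the identity. Thus $|\xi|$ has $L^{2k}$ norm at most $\rho+\sqrt{(d+2)k}$. Since $\prod_j|\xi_j|\le(|\xi|^2/k)^{k/2}$,
\begin{equation}\label{eq:mom}
\|Z_k\|_{L^2}\le c_kv^k,\qquad v=\sqrt h\,\|b\|\,(\rho+2\sqrt d).
\end{equation}
Let $p_*$ be the largest probability, over $k\le M$, that $\max_j|\xi_j|>\sqrt M$. Then
\[
\Big|\sum_{k\ge1}\E Z_k-\E Z\Big|\le(2^{-M}+\sqrt{p_*})\sum_kc_k(2v)^k\le C(2^{-M}+\sqrt{p_*})\,e^{\rho^2/8}.
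\]
Here we used $\sum_kc_ku^k\le Ce^{Cu^2}$ and $\|b\|\le M^{-2}$. If $\rho\le\sqrt M/2$, then $p_*\le\epsilon_M$. Otherwise $1\le e^{-M/32}e^{\rho^2/8}$. In both cases the bound is at most $\epsilon_Me^{\rho^2/4}$.

By \eqref{eq:par}, $|p_h-g_h(1+\E Z)|\le\epsilon_Mg_{2h}$. Integrating in $y$ gives $\int g_h\,\E Z\,dy=O(\epsilon_M)$. Both assertions follow.
\end{proof}

On $\T_L$, let $\lambda_i$ be Lebesgue measure on the $i$-th cube. On either $\T_L$ or $S$, put $\nu=\sum_i\lambda_i$. Call $P$ \emph{regular} if $P(x,\cdot)\ge c\lambda_j$ whenever cell $j$ equals or touches the cell of $x$. Call a signed kernel \emph{$\delta$-small} if its absolute value is dominated by the periodization of $\delta e^{-|x-y|^2/4}\nu(dy)$. On $S$, distances refer to the grid coordinate.

\begin{lemma}\label{lem:crude}
Let $P$ be a regular Markov kernel. Every $\delta$-small perturbation $E$ on one cell has $[E]\le C\delta$. If $P'$ is Markov and $P'-P$ is $\delta$-small, then $\sup_m\|P'^m-P^m\|\le CN^5\delta$.
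\end{lemma}

\begin{proof}
For $v\in\Z^d$ and $k=|v|_\infty$, regularity gives $\lambda_{i+v}\le C^k\lambda_iP^k$. Since $|E|(x,\cdot)\le C\delta\sum_ve^{-|v|^2/8}\lambda_{i+v}$, the first assertion follows.

For the second we may assume that $\delta$ is small. Then all the kernels $P+t(P'-P)$, $0\le t\le1$, are regular. Split $P'-P$ into $N$ perturbations on single cells. By Proposition \ref{prop:cell}(a) and Cauchy's estimate, each contributes at most $CN^{7/2}\delta$ to the $t$-derivative of $(P+t(P'-P))^m$. Sum over the cells and integrate in $t$.
\end{proof}

\subsection{Final Error Bound (Proof of Theorem \ref{thm:upper})}

\begin{proof}
\emph{Reduction to the finite chain.} Let $h=1/M$. The densities of $K_h$ and $\widetilde P_h$ are $(1+O(M^{-2}))g_h$. Expand $P_1=(\widetilde P_h+(P_h-\widetilde P_h))^M$. By Lemma \ref{lem:step}, the densities of $P_1$ and $\widetilde P_h^M$ differ by at most
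\[
C\sum_{j\ge1}\binom Mj\epsilon_M^j\,g_{1+j/M}\le\epsilon_Mg_2.
\]
Decomposing according to the first free step gives
\[
\widetilde P_h^M=\sum_{k<M/2}2^{-k-1}K_h^kH_h\widetilde P_h^{\,M-1-k}+2^{-M/2}K_h^{M/2}\widetilde P_h^{M/2}.
\]
By Poisson summation, $M^{-d}\sum_{z\in M^{-1}\Z^d}g_t(z-x)=1+O(\epsilon_M)$ uniformly in $x$ and $t\ge h/4$. Also
\[
g_{h/2}(z-x)\,g_{h/2}(y-z)=g_h(y-x)\,g_{h/4}\big(z-\tfrac{x+y}2\big).
\]
So $GH_{h/2}$ has density $(1+O(\epsilon_M))g_h$. It follows that $\In\,\Out$ is regular and that $P_1-\In\,\Out$ is $\epsilon_M$-small.

Write $Q=\Out\,\In$ as an integral over the intermediate points $y_j$. The Gaussian factors form $Q^0_e$ times the law of the bridge, and the normalizing constants multiply to $1+O(\epsilon_M)$. Thus the mass of a pair $e$ is $(1+O(\epsilon_M))Q^0_e\bar\omega_e$, where $\bar\omega_e=\E\Omega_e(b)$. For $|z-z'|>\sqrt M$ and $t\in[\frac12,\frac32]$ we have $g_t(z'-z)\le\epsilon_Me^{-|z-z'|^2/4}$. Hence $Q-Q[\bar\omega]$ is $\epsilon_M$-small.

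If $\omega=1+O(1/M)$, the corrections to the rows of $Q[\omega]$ are $O(1/M)\lambda_i$. So $Q[\omega]$ is a regular Markov matrix, and it puts mass at least $Q^0_e/2$ on each edge. Since $(\In\,\Out)^m=\In\,Q^{m-1}\Out$, two applications of Lemma \ref{lem:crude} give, for large $C_0$,
\begin{equation}\label{eq:det}
\sup_{m\ge1}\big\|P_m-\In\,Q[\bar\omega]^{m-1}\Out\big\|\le N^5\epsilon_M\le\eps/4.
\end{equation}
Regular chains on $S$ are irreducible and aperiodic, so \eqref{eq:det} passes to the limit $m\to\infty$.

\emph{Statistical error.} The truncation in $Z$ does not depend on the drift. Hence $|Z(b)-Z(b_0)|\le C\|b-b_0\|$, and
\[
|\Omega_e(b)-\Omega_e(b_0)|\le CM\|b-b_0\|\le Cn^{-\beta/d}.
\]
The $\widehat\omega_e$ are therefore independent, equal $1+O(1/M)$ surely, and have mean $\bar\omega_e$ and variance at most $Cn^{-1-2\beta/d}=Cn^{-1/\gamma}$. Let $\delta_i$ be the maximum of $|\widehat\omega_e-\bar\omega_e|$ over the at most $M^C$ edges leaving cell $i$. Then
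\[
\E\delta_i^2\le v_*:=M^Cn^{-1/\gamma}.
\]

The map $\omega\mapsto Q[\omega]$ is affine. Changing the weights leaving one cell by at most $\delta$ produces a perturbation $E$ with $|E|\le C\delta Q[\omega]$. By Lemma \ref{lem:crude} it also has $[E]\le C\delta$, so Lemma \ref{lem:second} applies. Let $F(\omega)$ be a fixed row of a power, or of a normalized resolvent, of $Q[\omega]$. Let $\Lambda$ be as in that lemma.

Replace $\bar\omega$ by $\widehat\omega$ one cell at a time. Each linear term has conditional mean zero, so
\[
\|\E F(\widehat\omega)-F(\bar\omega)\|_1\le CN\Lambda v_*.
\]
Let $\widehat\omega'$ be an independent copy of $\widehat\omega$. Apply the Efron--Stein inequality to each coordinate of $\sqrt F$, resampling one cell at a time. Lemma \ref{lem:second} gives
\[
\E\big\|\sqrt{F(\widehat\omega)}-\sqrt{F(\widehat\omega')}\big\|_2^2\le CN\Lambda v_*.
\]
For probability vectors, $\|F-F'\|_1\le2\|\sqrt F-\sqrt{F'}\|_2$. Therefore
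\begin{equation}\label{eq:stat}
\E\|F(\widehat\omega)-F(\bar\omega)\|_1\le C\big(N\Lambda v_*+\sqrt{N\Lambda v_*}\big).
\end{equation}
Letting $r\uparrow1$ in the resolvent gives the same bound, with $\Lambda=1$, for the stationary vectors.

Take $n=\lceil(M^{C_1}N\Lambda/\eps^2)^\gamma\rceil$ with $C_1$ large, so that \eqref{eq:stat} is at most $\eps/4$. The fractional time adds an error $M\epsilon_M$ by Lemma \ref{lem:step}. To make the cost deterministic, stop each rejection loop after $M$ trials and restrict $G(x,\cdot)$ to $|z-x|_\infty\le1$. This adds $\epsilon_M$. Together with \eqref{eq:det}, the expected error is at most $\eps$.

\emph{Cost.} We have $N=\tO(V)$, and Step 1 makes at most $NM^Cn$ evaluations. The values $\Lambda=N\log^2N$ and $\Lambda=1$ give the two stated bounds. Step 2 makes at most $M^C$ evaluations. The averages in Step 1 take $NM^Cn^{1/\gamma}=\tO(V^3\eps^{-2})$ operations. Since $|S|=\tO(V)$, squaring a matrix on $S$ or solving for its stationary vector takes $\tO(V^3)$ operations. Once the dyadic powers of $\widehat Q$ are stored with cumulative row sums, a move by $\widehat Q^{m-1}$ takes $O(\log(2+m))$ binary searches.
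\end{proof}

\section{Lower Bounds}

The notation of this section is independent of Section \ref{sec:alg} and of the two previous appendices. Put $w=\log^2R$. We construct smooth drifts $b$ of $C^\beta$ norm at most $Cw$ on $\T_L$, where $L=R/a$ and $a$ is a large constant multiple of $w$. Then $\mu(x)=b(x/a)/a$ satisfies Assumption \ref{as}, and $X_t=aY_{t/a^2}$, where $Y$ has generator $\cL=\frac12\Delta+b\cdot\nabla$. All limits are taken as $R\to\infty$.

\subsection{Useful Results}

On $\R\times\R^{d-1}$, with coordinates $(s,y)$, let
\[
\cL_0=\tfrac12\partial_s^2+\tfrac12\Delta_y-y\cdot\nabla_y.
\]
Let $O_t$ be the Ornstein--Uhlenbeck semigroup in $y$ and $\varpi$ its invariant law. Integrals and $L^1$ norms refer to $ds\,\varpi(dy)$. For $d=1$ there is no variable $y$. The next lemma says that a small local drift acts, from far away, like a step of height $\kappa$ in a potential.

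\begin{lemma}\label{lem:module}
Let $\psi$ be smooth and supported in $[-1,1]^d$, with $|\psi|\le1/100$. There are a number $\kappa(\psi)$ and a smooth function $u$ such that, for $|y|\le w$,
\[
(\cL_0+\psi\partial_s)u=O(e^{-cw}),\qquad\tfrac12\le\partial_su\le2,
\]
with $u=s$ for $s\le-2w$ and $u=e^{\kappa(\psi)}s+\mathrm{const}$ for $s\ge2w$. Moreover $\kappa(0)=0$. The derivative of $-\kappa$ in any direction $\phi\ge0$ supported in $[-1,1]^d$ lies between $\|\phi\|_1$ and $3\|\phi\|_1$.
\end{lemma}

\begin{proof}
For bounded $f$ supported in the cube, put $\bar f(s)=\int f(s,y)\varpi(dy)$ and $f_t=O_tf-\bar f$. Mehler's formula gives $|f_t(s,y)|\le C(1+|y|)e^{-t}\|f\|$. With $g_t$ the one-dimensional heat kernel, define
\begin{equation}\label{eq:G}
\mathcal Gf(s,y)=-2\int(s-s')_+\bar f(s')\,ds'+\int_0^\infty\!\!\int g_t(s-s')f_t(s',y)\,ds'\,dt.
\end{equation}
Then $\cL_0\mathcal Gf=-f$ in the sense of distributions.

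For $s\ne0$ we have $\int_0^\infty|g_t'(s)|\,dt=1$, and $O_t$ is a contraction on $L^\infty$ and on $L^1(\varpi)$. Hence $\mathcal T=\partial_s\mathcal G$ satisfies $\|\mathcal Tf\|\le8\|f\|$, and it has norm at most $8$ on $L^1$ of the cube. Set
\[
f=(I-\psi\mathcal T)^{-1}\psi,\qquad u_0=s+\mathcal Gf,\qquad e^{\kappa(\psi)}=1-2\textstyle\int f.
\]
Then $\|f\|\le0.011$, $|\partial_su_0-1|\le0.09$ and $f=\psi\,\partial_su_0$. Thus $(\cL_0+\psi\partial_s)u_0=0$, and $u_0$ is smooth by elliptic regularity.

For $|y|\le w$ and $|s|\ge w$, the second term of \eqref{eq:G} and its $s$-derivative are at most
\[
Cw\int_0^\infty e^{-t-cw^2/t}\,dt\le Ce^{-cw}.
\]
Cutting this term off, by a function of $s$, between $|s|=w$ and $|s|=2w$ gives $u$.

The derivative of $f$ in the direction $\phi$ is $\dot f=(I-\psi\mathcal T)^{-1}(\phi\,\partial_su_0)$. The Neumann series in $L^1$ gives $0.8\|\phi\|_1\le\int\dot f\le1.2\|\phi\|_1$. Since $-\dot\kappa=2e^{-\kappa}\int\dot f$ and $|e^\kappa-1|\le0.05$, the last assertion follows.
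\end{proof}

\subsection{Construction of the Drifts}

\paragraph{The tube.} For $d\ge2$, take a Hamiltonian cycle in a cubic grid of spacing $Cw$, with an even number of points per side, that occupies a fixed fraction of $\T_L$. Round its corners with a fixed smooth template scaled by $w$. Let $r$ be the distance to this curve and $s$ the arclength coordinate of the nearest point. For $C$ large, $s$ and $r^2$ are smooth on $\{r<3w\}$, and
\[
\nabla s\cdot\nabla r^2=0,\qquad\tfrac12\le|\nabla s|\le2.
\]
By scaling, the derivatives of $s$ of each order $\ge1$, and those of $r^2$ of each order $\ge2$, are bounded by constants. Each edge of the cycle contains a straight piece of length $4w$, where $(s,y)$ are Euclidean coordinates and $r=|y|$. For $d=1$, divide the circle into such edges and put $r=0$.

Let $n$ be a quarter of the number of edges, rounded down. Then $n\asymp V/\log^{4d}R$, and the length of the curve is at most $n^2$.

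\paragraph{The landscape.} Fix $A\in[n^{19/2},n^{10}]$. Divide the curve into $n$ ordinary blocks, of one edge each, followed by one special block. Choose a smooth periodic function $U(s)\ge0$, with derivatives bounded by constants, as follows.
\begin{itemize}
\item Every block begins with a unit interval, its \emph{well}, on which $U=0$.
\item On each ordinary block, $\int e^U ds=n^9$.
\item On the special block, $U$ first rises to $6\log n$ and stays there along $n$ edges. It then crosses a peak, on which $U\ge6\log n$ and $\int e^Uds=A$. It stays at $6\log n$ along $n$ further edges, falls to $0$ and remains there.
\end{itemize}
There is enough room because $\log n=o(w)$. Let $\zeta(r)$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $r\le w$ and to $0$ for $r\ge w+1$. Put
\[
b_*=\zeta(r)\Big[\Big(e^{-U}-\tfrac12U'|\nabla s|^2-\tfrac12\Delta s\Big)\frac{\nabla s}{|\nabla s|^2}-\tfrac12\nabla r^2\Big].
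\]
For this drift, direct computation on $\{r\le w\}$ gives
\begin{equation}\label{eq:one}
\cL\Big(\int_0^se^U\Big)=1.
\end{equation}
On the straight pieces where $U=6\log n$, the generator is $\cL_0+n^{-6}\partial_s$.

Let $\psi_1,\dots,\psi_n$ be as in Lemma \ref{lem:module}. In the middle of the $k$-th straight piece of the first flat stretch, add the drift $\psi_k(s,y)\partial_s$, in coordinates centered there. In the second flat stretch add the mirror images $-\psi_k(-s,y)\partial_s$, in reverse order. This defines $b$. Put $K=\sum_k\kappa(\psi_k)$. We call the configuration \emph{admissible} if all partial sums of the $\kappa(\psi_k)$ lie in $[-6,6]$.

\paragraph{Confinement and return.} Let $\varsigma$ be the exit time from $\{r<w\}$. Only the last term of $b_*$ acts on functions of $r$. Hence $\cL e^{r^2/2}\le(C-r^2/2)e^{r^2/2}\le C$ on $\{r\le w\}$. Starting from $\{r\le1\}$, we obtain
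\begin{equation}\label{eq:exit}
\PP(\varsigma\le t)\le C(1+t)e^{-w^2/2}.
\end{equation}

From any point, the mean hitting time of $\{r\le1\}$ is at most $e^{Cw}$. Indeed, on $\{1\le r\le2w\}$ we have $b\cdot\nabla r\le0$ and $\Delta r\le C$. So $\cL e^{-\lambda r}\ge e^{-\lambda r}$ there, for a large constant $\lambda$. From a point with $1<r\le w+1$, the process therefore leaves this region in mean time at most $e^{2\lambda w}$. It leaves through $\{r=1\}$ with probability at least $e^{-2\lambda w}$. Outside $\{r\le w+1\}$ it is a Brownian motion, which returns to that set in mean time at most $CL^{d+2}$. Repeating the attempt proves the claim.

\subsection{The Clock}

Lift $s$ to $\R$ along the tube $\{r\le w\}$, with $s=0$ at the start of the first ordinary block.

\begin{lemma}\label{lem:clock}
For an admissible configuration there is a smooth function $F$ on the lifted tube with the following properties. It is increasing in $s$, and it equals $\int_0^se^U$ on the ordinary blocks of the first lap. It increases by
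\begin{equation}\label{eq:period}
\Theta=n^{10}+Ae^K+O(n^8)
\end{equation}
in each lap. From every starting point in the tube,
\begin{equation}\label{eq:clock}
\E\big|F(Y_{t\wedge\varsigma})-F(Y_0)-t\wedge\varsigma\big|\le\sqrt{D_t}+Cn^{-12}D_t,\qquad D_t=C(n^{19}+A^2)\Big(1+\frac t\Theta\Big).
\end{equation}
\end{lemma}

\begin{proof}
Outside the $2n$ modified straight pieces, let $F$ be a function of $s$ with $F'=\theta e^U$. The factor $\theta$ is locally constant and starts at $1$.

On the piece carrying $\psi_k$, let $u_k$ be given by Lemma \ref{lem:module}, and continue $F$ as $\theta n^6u_k$ plus a constant. This multiplies $\theta$ by $e^{\kappa(\psi_k)}$. On the mirror piece, use $-\theta n^6e^{-\kappa(\psi_k)}u_k(-s,y)$ plus a constant. This divides $\theta$ by the same factor. Thus $\theta=e^K$ on the peak and $\theta=1$ after the last piece. By admissibility, $e^{-6}\le\theta\le e^6$ throughout. This proves \eqref{eq:period}.

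By \eqref{eq:one} and Lemma \ref{lem:module}, on the stretch from the first modified piece to the last we have $0\le\cL F\le C$ and $|\nabla F|\ge cn^6$. Elsewhere $\cL F=1$. Hence $|\cL F-1|\le Cn^{-12}|\nabla F|^2$ on the whole tube. By It\^o's formula, \eqref{eq:clock} follows once we show that
\begin{equation}\label{eq:qv}
\E\int_0^{t\wedge\varsigma}|\nabla F(Y_{t'})|^2\,dt'\le D_t.
\end{equation}

Let $\mathcal W\subset\R$ be the image under $F$ of the wells. It is a $\Theta$-periodic union of unit intervals. Put
\[
q(f)=2\int_{-\infty}^f\exp\big(-\tfrac12\big|\mathcal W\cap[f',f]\big|\big)\,df',\qquad\Psi(f)=\int_0^fq.
\]
Then $q$ is positive, Lipschitz and periodic, with $q'=2-\frac12q\one_{\mathcal W}$. In the wells $\cL F=1$ and $|\nabla F|\le2$, and elsewhere $\cL F\ge0$. Therefore
\[
\cL\,\Psi(F)=q(F)\,\cL F+\big(1-\tfrac14q(F)\one_{\mathcal W}(F)\big)|\nabla F|^2\ge|\nabla F|^2.
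\]

Let $\ell_j$ be the increment of $F$ over block $j$, indexed periodically. Each block contains a well, so $q\le C\sum_{i\ge0}e^{-i/2}\ell_{j-i}$ on block $j$. By the Cauchy--Schwarz inequality,
\[
\Psi(\Theta)\le C\sum_{j=1}^{n+1}\ell_j^2\le C(n^{19}+A^2).
\]
Also $|\Psi(f)-f\Psi(\Theta)/\Theta|\le\Psi(\Theta)$, and $\E[F(Y_{t\wedge\varsigma})-F(Y_0)]\le Ct$. It\^o's formula for $\Psi(F)$ now gives \eqref{eq:qv}.
\end{proof}

\subsection{Final Lower Bound (Proof of Theorem \ref{thm:lower})}

\begin{proof}
\emph{Two priors.} Let $K_1\in(0,5]$, to be chosen below, and put $K_0=0$. Divide $[-1,1]^d$ into cubes of side $\eta$, with $1/\eta$ an integer. In each cube place a bump $\phi_j\ge0$ of fixed smooth shape and height $\eta^\beta/100$. Then $\|\phi_j\|_1\asymp\eta^{\beta+d}$ and $m:=\sum_j\|\phi_j\|_1\asymp\eta^\beta$. Put
\[
\psi_k=-\sum_j\sigma_{kj}\phi_j,
\]
where the $\sigma_{kj}\in\{-1,1\}$ are independent with mean $p$. All the resulting drifts have $C^\beta$ norm at most $Cw$.

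By Lemma \ref{lem:module}, $\bar\kappa(p)=\E\kappa(\psi_k)$ satisfies $m\le\bar\kappa'\le3m$, $\bar\kappa(-1)\le-m$ and $\bar\kappa(1)\ge m$. So $\bar\kappa(p_0)=0$ for some $|p_0|\le\frac23$. By the Efron--Stein inequality, $\operatorname{Var}\kappa(\psi_k)\le C\eta^{2\beta+d}$ for every $p$.

Choose $\eta$ with
\[
\eta^{2\beta+d}\asymp c_2K_1^2/n,
\]
where $c_2$ is a small constant. Then $(K_1/(nm))^2\asymp\eta^d/n\to0$. Hence there is $p_1$ with $|p_1|\le\frac56$ such that
\[
\bar\kappa(p_1)=K_1/n,\qquad(p_1-p_0)^2\le C\eta^d/n.
\]
Prior $i\in\{0,1\}$ uses $p=p_i$. For small $c_2$, Kolmogorov's inequality shows that with probability at least $0.99$ under prior $i$, the configuration is admissible and $|K-K_i|\le K_1/100$. Call such a configuration \emph{typical}.

An evaluation of the drift reveals at most one sign. By the chain rule, an algorithm with at most $q$ evaluations has output laws under the two priors whose relative entropy is at most $Cq(p_1-p_0)^2$.

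Suppose that a fixed function with values in $[0,1]$ has expectations differing by at least $0.3$ under the two averaged target laws. An algorithm with error $1/10$ then has output laws at total variation distance at least $0.1$. Pinsker's inequality gives
\begin{equation}\label{eq:q}
q\ge cn\eta^{-d}\ge cn\,(n/K_1^2)^\gamma.
\end{equation}
It remains to exhibit such a function in each of the two cases.

\emph{(a) Finite time.} Take $A=n^{19/2}$ and start at the point $s=r=0$. For a small constant $c_1$, put
\[
\Theta_0=n^{10}+A,\qquad J=\lfloor c_1n\rfloor,\qquad T_*=J\Theta_0,\qquad\Theta_1=\frac{T_*}{J-\frac12}.
\]
Define $K_1$ by $n^{10}+Ae^{K_1}=\Theta_1$. Then $\Theta_1-\Theta_0\asymp n^9$ and $K_1\asymp n^{-1/2}$.

For a typical configuration under prior $i$, \eqref{eq:period} gives $|\Theta-\Theta_i|\le(\Theta_1-\Theta_0)/50$. Hence
\[
|T_*/\Theta-(J-i/2)|\le0.02.
\]
In \eqref{eq:clock} we have $D_{T_*}\le Cc_1n^{20}$, with $C$ independent of $c_1$. Take $c_1$ small. By \eqref{eq:exit}, \eqref{eq:clock} and Markov's inequality, with probability at least $0.98$ we have $\varsigma>T_*$ and $|F(Y_{T_*})-T_*|\le\Theta/100$.

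Modulo $1$, the phase $F/\Theta$ equals $j/n+o(1)$ on the $j$-th ordinary block and $o(1)$ on the special block. Let $\mathcal A$ be the part of the tube over the ordinary blocks with $n/4\le j\le3n/4$. The averaged probability of $\{Y_{T_*}\in\mathcal A\}$ is at most $0.03$ under prior $0$ and at least $0.97$ under prior $1$. So \eqref{eq:q} gives $q\ge cn^{1+2\gamma}$. In the original units the horizon is $T=a^2T_*\le V^{12}$.

\emph{(b) Equilibrium.} Take $A=n^{10}/10$ and $K_1=\log100$. Let $\chi$ equal $\min(2j/n,\,2-2j/n)$ on the $j$-th ordinary block after its well, and interpolate linearly in $s$ across the ordinary wells. Let $\chi=0$ on the special block and outside $\{r\le w\}$. This function does not depend on the signs.

Fix a typical configuration. On the tube write $\chi=\Xi'(F)$, where $\Xi(0)=0$ and $\Xi'$ is $\Theta$-periodic. Then $\Xi(\Theta)=(\frac12+o(1))n^{10}$. The function $\Xi''$ vanishes outside $\mathcal W$ and is at most $2/n$ in absolute value. Hence
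\[
\cL\,\Xi(F)=\chi+O(1/n).
\]

Let $t=\exp(w^{3/2})$ and start in $\{r\le1\}$. By \eqref{eq:exit}, $\PP(\varsigma\le t)=o(1)$. Since $D_t\le Cn^{10}t$, \eqref{eq:clock} gives $\E[F(Y_{t\wedge\varsigma})-F(Y_0)]=(1+o(1))t$. We also have $|\Xi(f)-f\,\Xi(\Theta)/\Theta|\le\Theta=o(t)$. It\^o's formula for $\Xi(F)$ therefore yields
\[
\frac1t\,\E\int_0^t\chi(Y_{t'})\,dt'=\frac{n^{10}}{2\Theta}+o(1).
\]
The mean hitting time of $\{r\le1\}$ is at most $e^{Cw}=o(t)$, so this holds uniformly over all starting points. Integrating against the invariant law gives $\pi(\chi)=n^{10}/(2\Theta)+o(1)$.

For typical configurations this is at least $0.45$ under prior $0$ and at most $0.05$ under prior $1$. The averages over the two priors thus differ by more than $0.3$, and \eqref{eq:q} gives $q\ge cn^{1+\gamma}$.

Since $n\asymp V/\log^{4d}R$, both parts of the theorem follow.
\end{proof}

\end{document}
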